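# A FULL NT-STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITHOUT STRONG DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a full Nesterov–Todd step infeasible interior-point algorithm that converges to the optimal value of every semidefinite optimization problem whose value is finite. Interior points, attainment and a zero duality gap are not required. The algorithm reduces the primal residual $\kappa$ times as fast as the dual residual on a logarithmic scale. It needs $\kappa\ge 2^d$, where $d\le n-1$ is the singularity degree of the problem. For $\kappa=2^d$ it reaches accuracy $\varepsilon$ in $O(\sqrt n\,2^{d+e}\log(M/\varepsilon))$ iterations. Here $M$ depends on the instance, and $e\le n-1-d$ is a second degree that vanishes if the optimum is attained. Examples show that $\kappa=2^d-1$ can fail. They also show that, as $\varepsilon\to0$, the bound is optimal up to a factor $O(\sqrt{d+e+2})$ among short-step methods that use the same perturbed problems.

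**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, infeasible interior-point method, duality gap, singularity degree, iteration bound.

## 1. Introduction

A semidefinite optimization (SDO) problem in standard form reads

$$v:=\inf\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

where $\mathcal AX:=(A_i\bullet X)_{i=1}^m$. Its Lagrangian dual is

$$\sup\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},\tag{D}$$

where $\mathcal A^*y:=\sum_i y_iA_i$. Throughout, $n\ge2$, $C\in\mathcal S^n$, $b\in\mathbb R^m$, and $A_1,\dots,A_m\in\mathcal S^n$ are linearly independent. Unlike in linear optimization, a finite value $v$ need not be attained, and it may exceed the value of (D).

Infeasible interior-point methods (IIPMs) follow the central paths of perturbed problems while the perturbation is driven to zero. Polynomial IIPMs for SDO were given by Zhang [23] and by Potra and Sheng [14]. Roos [17] introduced a full-step IIPM for linear optimization, which Mansouri and Roos [8] carried over to SDO. Roos [18] later removed its centering steps. Pirhaji, Mansouri and Zangiabadi [13] did the same for SDO, using Nesterov–Todd (NT) scaling, and obtained an $O(n\log\varepsilon^{-1})$ bound. All these bounds assume an optimal pair with zero duality gap.

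Much less is known without this assumption. Self-dual embeddings and related methods [3, 4, 7] give approximate solutions or certificates, but for ill-posed problems these need not determine $v$. One remedy is to embed the much larger extended dual of Ramana [15], as in [3]. Another is to perform facial reduction with exact solutions of auxiliary problems [6, 12]. We know of no iteration bound for approximating $v$ by either approach when there is a duality gap.

The closest work is by Tsuchiya, Lourenço, Muramatsu and Okuno. In [21] they perturb (P) and (D) by two separate amounts, which we call $p$ and $q$. If neither problem is strongly infeasible, they show that the modified objective values of the IIPMs in [14, 23] tend to a limit between the primal and dual values. This limit may differ from both. In [22] they show, for feasible pairs, that the limiting value tends to $v$ as $p/q\to0$ when (P) has singularity degree one. They also show that such continuity can fail for degree two.

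Our aim is an IIPM that converges to $v$ itself, for every singularity degree, with an iteration bound. We keep the search direction and the neighborhood of [13]. Its single parameter is split into three: the primal perturbation $p$, the dual perturbation $q$ and the barrier parameter $\mu$. The algorithm halves $p$ a total of $\kappa$ times for each halving of $q$, and adjusts $\mu$ by a trace test. Let $d$ and $e$ be the degrees defined in Section 2. We prove the following.

- If $v$ is finite and $\kappa\ge2^d$, then the residuals, $X\bullet S$, and the errors of both objective values relative to $v$ are at most $\varepsilon$ after $O(\sqrt n\,\kappa\,2^e\log(M/\varepsilon))$ iterations. The primal iterates are bounded exactly when $v$ is attained.
- If $v=\pm\infty$ and $\kappa\ge2^d$, then $\max\{X\bullet S,|C\bullet X|,|b^Ty|\}\to\infty$. This includes weakly infeasible problems.
- For $d\ge1$ the threshold $2^d$ is best possible. Moreover, short-step methods on the same perturbed problems need $\Omega\big(\sqrt{n/(d+e+2)}\;2^{d+e}\log\varepsilon^{-1}\big)$ iterations in the worst case.

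The choice $\kappa=2^{n-1}$ is always admissible, and so is a slowly increasing $\kappa$. Facial reduction is used only in the analysis. We count iterations in exact arithmetic. The constant $M$ depends on the instance and is not computed by the algorithm.

Section 2 collects the facts on singularity degree that we need. Section 3 proves an error bound for the perturbed problems and describes the algorithm. Section 4 contains the convergence analysis, the iteration bound and the lower bounds. Section 5 concludes.

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathcal S^n_+$ for the positive semidefinite ones, and $A\bullet B:=\operatorname{Tr}(AB)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\operatorname{ri}$ denotes relative interior. The letter $c$ stands for positive constants that may change from line to line. They may depend on the data and on the inputs of the algorithm, but not on the current point or on $p,q,\mu,\varepsilon$.

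## 2. Preliminaries

We use the following standard forms of separation and of strong duality.

**Lemma 2.1** (Thms. 20.2 and 28.2 in [16]). *Let $\mathcal V\subseteq\mathcal S^n$ be a nonempty affine subspace and $F$ a closed convex cone.*

*(i) If $\mathcal V\cap\operatorname{ri}F=\emptyset$, then some hyperplane separates $\mathcal V$ and $F$ and does not contain $F$.*

*(ii) If $\mathcal V\cap\operatorname{ri}F\ne\emptyset$ and an affine function $h$ has a finite infimum $h^*$ on $\mathcal V\cap F$, then there is a matrix $W$ with $W\bullet X\ge0$ for $X\in F$ and $h(U)=h^*+W\bullet U$ for $U\in\mathcal V$.*

The next notion comes from facial reduction [1]. It is due to Sturm [20] for feasible systems; see [5, 6] for infeasible ones.

**Definition 2.2.** A *reducing sequence* of length $d$ for $\mathcal V$ consists of subspaces $\mathbb R^n=R_0\supsetneq\dots\supsetneq R_d$ and matrices $W_1,\dots,W_d\in\mathcal S^n$ such that

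$$W_i\bullet U=0\ \ (U\in\mathcal V),\qquad x^TW_ix\ge0\ \ (x\in R_{i-1}),\qquad R_i=\{x\in R_{i-1}:x^TW_ix=0\}.$$

Let $F_i$ be the cone of positive semidefinite matrices with range in $R_i$. The sequence is *complete* if

(a) $\mathcal V\cap\operatorname{ri}F_d\ne\emptyset$, or

(b) some $W$ satisfies $W\bullet X\ge0$ on $F_d$ and $W\bullet U=-1$ on $\mathcal V$.

The *singularity degree* of $\mathcal V$ is the least length of a complete reducing sequence.

By induction, $\mathcal V\cap\mathcal S^n_+\subseteq F_i$. So (a) can occur only if $\mathcal V$ meets $\mathcal S^n_+$, and (b) only if it does not. By Lemma 2.1(i), an incomplete sequence can be extended. Hence complete sequences exist.

The singularity degree is at most $n-1$. Indeed, after $n-1$ steps the cone is polyhedral, of dimension at most one. Then (a) or (b) holds unless $\mathcal V\cap\mathcal S^n_+=\{0\}$. In that case a positive definite matrix is orthogonal to $\mathcal V$, and the degree is one.

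**Definition 2.3.** The *singularity degree $d$ of* (P) is that of $\{U:\mathcal AU=b\}$.

Suppose that $v$ is finite. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of $R_d$, which is the range of any feasible matrix of maximal rank. Put $\tilde A_i:=Q^TA_iQ$ and $\tilde C:=Q^TCQ$. The *attainment degree $e$ of* (P) is $0$ if $v$ is attained. Otherwise it is the singularity degree of

$$\mathcal W:=\tilde C+\operatorname{span}\{\tilde A_1,\dots,\tilde A_m\}\subseteq\mathcal S^r.$$

Reducing first a problem and then its dual is the double facial reduction of [6]. If $v$ is finite and unattained, then $r\ge2$, so $e\le r-1$. Since $d\le n-r$, we always have $d+e\le n-1$.

The next lemma follows the argument of Sturm [20]. We include the proof because our iterates may be unbounded, and the exact dependence on their size matters.

**Lemma 2.4.** *Let $\mathcal V$ have singularity degree $d$, and put $\gamma:=2^{-d}$. Fix a shortest complete reducing sequence, and let $\Pi_i$ be the orthogonal projector onto $R_i$. For all $U\in\mathcal V$ and $p>0$ with $X:=U+pI\succeq0$, the following hold with $T:=\operatorname{Tr}X+p$.*

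*(i) $\|U-\Pi_dX\Pi_d\|_F\le c\,p^\gamma T^{1-\gamma}$.*

*(ii) If $\mathcal V\cap\mathcal S^n_+\neq\emptyset$ and a fixed affine function $h$ is nonnegative on this set, then $h(U)\ge-c\,p^\gamma T^{1-\gamma}$.*

*(iii) If $\mathcal V\cap\mathcal S^n_+=\emptyset$, then $1\le c\,p^\gamma T^{1-\gamma}$.*

*Proof.* Put $X_i:=\Pi_iX\Pi_i$ and $\eta_i:=\|U-X_i\|_F$, so that $\eta_0=p\sqrt n$. Fix $i\ge1$ and let $\Pi:=\Pi_{i-1}-\Pi_i$. We have $\Pi_{i-1}W_i\Pi_{i-1}\succeq\lambda\Pi$ for some $\lambda>0$. Hence

$$\lambda\operatorname{Tr}(\Pi X\Pi)\le W_i\bullet X_{i-1}=W_i\bullet(X_{i-1}-U)\le c\,\eta_{i-1}.$$

Moreover,

$$X_{i-1}-X_i=\Pi X\Pi+\Pi X\Pi_i+\Pi_iX\Pi,\qquad \|\Pi X\Pi_i\|_F^2\le\operatorname{Tr}(\Pi X\Pi)\operatorname{Tr}X.$$

It follows that $\eta_i\le c\,(\eta_{i-1}+\sqrt{\eta_{i-1}T})$. Since $p/T\le1$, induction gives $\eta_i\le c\,T(p/T)^{2^{-i}}$. This proves (i).

Any $W$ that is nonnegative on $F_d$ satisfies

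$$W\bullet U\ge W\bullet(U-X_d)\ge-\|W\|_F\,\eta_d.$$

Taking $W$ from Lemma 2.1(ii) gives (ii). Taking $W$ from condition (b) gives (iii). □

**Lemma 2.5.** *Let $v$ be finite, let $\zeta>0$, and define*

$$g(q):=\inf\{(C+qI)\bullet X:\ \mathcal AX=b,\ X\succeq0\}.$$

*Then $g(q)\le v+c\,q^{2^{-e}}$ for $0<q\le\zeta$.*

*Proof.* If $X^*$ is optimal, then $g(q)\le v+q\operatorname{Tr}X^*$.

Suppose that $v$ is not attained. The problem with data $\tilde A_i,b,\tilde C+qI$ has value $g(q)\ge v$, and it has a feasible point $X^\circ\succ0$ that does not depend on $q$. By Lemma 2.1(ii), for each $q\ge0$ there is $Z_q\in\mathcal W$ with

$$Z_q+qI\succeq0,\qquad(\tilde C-Z_q)\bullet X^\circ=g(q).$$

In particular, $Z_0\in\mathcal W\cap\mathcal S^r_+$. By weak duality, $h(Z):=v-(\tilde C-Z)\bullet X^\circ$ is nonnegative on $\mathcal W\cap\mathcal S^r_+$. Also

$$(Z_q+qI)\bullet X^\circ\le(\tilde C+\zeta I)\bullet X^\circ-v,$$

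so $\operatorname{Tr}(Z_q+qI)\le c$. Lemma 2.4(ii), applied to $\mathcal W$, gives $v-g(q)=h(Z_q)\ge-c\,q^{2^{-e}}$. □

For related sensitivity estimates in terms of singularity degree, see [2, 19].

## 3. The perturbed problems

As in [21], for $p,q>0$ we consider the perturbed constraints

$$\mathcal AX=b+p\,\mathcal AI,\qquad\mathcal A^*y+S=C+qI,\qquad X,S\succeq0.\tag{3.1}$$

The perturbed problems of [13] with parameter $\nu<1$ become, after division by $1-\nu$, the case $p=q=\nu\zeta/(1-\nu)$.

For a solution of (3.1) we put

$$L:=p\operatorname{Tr}S+q\operatorname{Tr}X.$$

Expanding $X\bullet S=X\bullet(C+qI-\mathcal A^*y)$ and using $\operatorname{Tr}(\mathcal A^*y)=\operatorname{Tr}C+nq-\operatorname{Tr}S$, we obtain

$$C\bullet X-b^Ty+L=X\bullet S+p\operatorname{Tr}C+npq.\tag{3.2}$$

For every $\hat X$ feasible for (P) we also have

$$b^Ty=(C+qI-S)\bullet\hat X\le(C+qI)\bullet\hat X.\tag{3.3}$$

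When there is a duality gap, small residuals and small $X\bullet S$ do not imply an accurate objective value. We therefore strengthen the usual notion of an approximate solution.

**Definition 3.1.** Let $v$ be finite. A triple $(X,y,S)$ with $X,S\succeq0$ is *$\varepsilon$-optimal* if

$$\max\big\{\|\mathcal AX-b\|,\ \|\mathcal A^*y+S-C\|_F,\ X\bullet S,\ |C\bullet X-v|,\ |b^Ty-v|\big\}\le\varepsilon.$$

The following error bound does not refer to any algorithm.

**Theorem 3.2.** *Let $v$ be finite and $\zeta>0$. There is a constant $c_0$ such that every solution of (3.1) with $0<p,q\le\zeta$ satisfies*

$$\max\{L,\ |C\bullet X-v|,\ |b^Ty-v|\}\le2\,(X\bullet S+c_0\omega),\qquad\omega:=q^{2^{-e}}+\frac{p}{q^{2^d-1}}.$$

*Proof.* Apply Lemma 2.4(ii) to $U=X-pI$ and $h(U)=C\bullet U-v$. By Young's inequality,

$$C\bullet U-v\ge-c\,p^\gamma T^{1-\gamma}=-c\,\big(pq^{1-2^d}\big)^\gamma(qT)^{1-\gamma}\ge-\tfrac12qT-c\,pq^{1-2^d}.\tag{3.4}$$

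Since $q\le\zeta$, both $p$ and $pq$ are at most $c\,\omega$. By (3.4), (3.3) and Lemma 2.5, there are constants $c_1,c_2,c_3$ such that

$$a_1:=C\bullet X+\tfrac q2\operatorname{Tr}X-v+c_1\omega\ge0,\qquad a_2:=v+c_2\omega-b^Ty\ge0,$$

and $p\operatorname{Tr}C+npq\le c_3\omega$. With $c_0:=c_1+c_2+c_3$, identity (3.2) gives

$$a_1+a_2+\tfrac q2\operatorname{Tr}X+p\operatorname{Tr}S\le X\bullet S+c_0\omega.$$

The four terms on the left are nonnegative, which gives the bound on $L$. The other two bounds follow from

$$C\bullet X-v=a_1-\tfrac q2\operatorname{Tr}X-c_1\omega,\qquad b^Ty-v=c_2\omega-a_2.\qquad\square$$

Thus both objective values tend to $v$ whenever $q\to0$, $X\bullet S\to0$ and $p=o(q^{2^d-1})$. For $d=1$ the last condition is $p/q\to0$, in agreement with [22].

### 3.1. Search directions

Let $(X,y,S)$ satisfy (3.1) with $X,S\succ0$, and let $\mu>0$. Let $D\succ0$ be the NT scaling matrix [9], defined by $D^2SD^2=X$. Put

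$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X:=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S:=\frac{D\Delta SD}{\sqrt\mu}.$$

The matrix $V^2$ is similar to $XS/\mu$. As in [13], proximity is measured by

$$\delta(X,S;\mu):=\|I-V\|_F.$$

Given changes $\Delta p,\Delta q\le0$, the search direction is the unique solution of

$$\mathcal A\Delta X=\Delta p\,\mathcal AI,\qquad\mathcal A^*\Delta y+\Delta S=\Delta q\,I,\qquad D_X+D_S=I-V.\tag{3.5}$$

The last equation is the one used in [13], derived there from the kernel function $\frac12(t-1)^2$. A *full step* adds $(\Delta X,\Delta y,\Delta S,\Delta p,\Delta q)$ to $(X,y,S,p,q)$. It preserves the equations in (3.1).

The first two equations in (3.5) imply

$$(\Delta X-\Delta p\,I)\bullet(\Delta S-\Delta q\,I)=0.\tag{3.6}$$

In particular, if $\Delta p=\Delta q=0$, then $D_X\bullet D_S=0$ and $\|D_X-D_S\|_F=\delta(X,S;\mu)$.

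### 3.2. Algorithm

Let $N:=\lceil10\sqrt n\rceil$. Each iteration takes one full step and changes exactly one of $p,q,\mu$. The algorithm is built from three operations.

- A *barrier block with factor* $\sigma\in\{2,\frac12\}$ consists of $N$ iterations. Each takes a full step with $\Delta p=\Delta q=0$ and then multiplies $\mu$ by $\sigma^{1/N}$.
- A *residual step for $p$ with target $\bar p<p$* takes a full step with $\Delta q=0$ and with the smallest $\Delta p\in[\bar p-p,0]$ such that $\|D_X-D_S\|_F\le\frac12$. It leaves $\mu$ unchanged.
- To *halve $p$*, set $\bar p:=p/2$ and repeat the following until $p=\bar p$. If $L>4n\mu$, perform a barrier block with factor $2$. Otherwise take one residual step with target $\bar p$.

Residual steps and halving for $q$ are defined symmetrically. The direction is affine in $\Delta p$ and $\Delta q$. So a residual step needs one factorization, two right-hand sides and one scalar quadratic equation.

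**Algorithm: Infeasible interior-point algorithm with separate residual updates**

**Step 0 (Initialization):** Choose positive integers $\kappa_1,\kappa_2,\dots$, any $\bar X\in\mathcal S^n$ with $\mathcal A\bar X=b$, and $\zeta\ge\max\{1,\,10(\|\bar X\|_F+\|C\|_F)\}$. Set

$$(X,y,S):=(\bar X+\zeta I,\ 0,\ C+\zeta I),\qquad p:=q:=\zeta,\qquad\mu:=\zeta^2,\qquad j:=1.$$

**Step 1 (Primal residual):** Halve $p$ a total of $\kappa_j$ times.

**Step 2 (Dual residual):** Halve $q$ once.

**Step 3 (Barrier update):** Perform a barrier block with factor $\frac12$. Increase $j$ by one and go to Step 1.

One pass through Steps 1–3 is called a *round*. The number $\zeta$ is computed from the data and is not required to bound an optimal solution.

## 4. Analysis of the algorithm

We first record an elementary inequality. Let $B$ be a real matrix whose eigenvalues $\lambda_i$ are all real, with symmetric part $B_s$ and skew-symmetric part $B_a$. Then

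$$\sum_i(\lambda_i-1)^2=\operatorname{Tr}\big((B-I)^2\big)=\|B_s-I\|_F^2-\|B_a\|_F^2\le\|B_s-I\|_F^2.\tag{4.1}$$

### 4.1. Convergence analysis

The first two lemmas hold for all data, whether or not the problems are feasible.

**Lemma 4.1.** *Every iteration is well defined. All iterates satisfy (3.1), $X,S\succ0$ and $\delta(X,S;\mu)\le\frac15$. Consequently,*

$$\tfrac12n\mu\le X\bullet S\le\tfrac32n\mu.\tag{4.2}$$

*Proof.* Initially $X,S\succ0$ and $\|XS/\mu-I\|_F\le\frac1{10}+\frac1{400}$. Since $|1-\sqrt\lambda|\le|1-\lambda|$, inequality (4.1) gives $\delta\le\frac15$.

Suppose that $\delta\le\frac15$ at the current iterate. For $\Delta p=\Delta q=0$ we have $\|D_X-D_S\|_F\le\frac15$. Hence a residual step exists and strictly decreases its parameter. In every iteration, $\|D_X-D_S\|_F\le\frac12$.

Put $H:=\frac12(I+V)$ and $G:=\frac12(D_X-D_S)$. Then

$$V+D_X=H+G,\qquad V+D_S=H-G.$$

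Both matrices are positive definite, because $H\succeq\frac9{10}I$ and $\|G\|_F\le\frac14$. So the new matrices $X^+,S^+$ are positive definite.

The matrix $X^+S^+/\mu$ is similar to $(H+G)(H-G)$, whose symmetric part is $H^2-G^2$. By (4.1), its eigenvalues satisfy

$$\Big(\sum_i(\lambda_i-1)^2\Big)^{1/2}\le\|H-I\|_F\|H+I\|_2+\|G\|_F^2\le0.21+0.0625=0.2725.$$

Thus $\sqrt{\lambda_i}\ge0.85$, and $\delta(X^+,S^+;\mu)\le0.2725/1.85<0.15$.

Updating $\mu$ multiplies the new matrix $V$ by a number $\rho$ with

$$|\rho-1|\le2^{1/(2N)}-1\le\frac{\sqrt2-1}{N}\le\frac{0.042}{\sqrt n}.$$

The new proximity is therefore at most $0.15\rho+\sqrt n\,|\rho-1|<\frac15$.

Finally, $X\bullet S=\mu\|V\|_F^2$, and the eigenvalues of $V$ lie in $[\frac45,\frac65]$. This gives (4.2). □

A *residual block* is a maximal sequence of consecutive residual steps within one halving.

**Lemma 4.2.** *A residual block has at most $N$ iterations.*

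*Proof.* Consider $t$ consecutive residual steps for $p$ with the same target $\bar p$. The parameter $\mu$ is constant during these steps. The first $t-1$ steps do not reach the target, so each has $\|D_X-D_S\|_F=\frac12$. For each of them,

$$-4D_X\bullet D_S=\|D_X-D_S\|_F^2-\|I-V\|_F^2\ge\tfrac14-\tfrac1{25}>\tfrac15.$$

By (3.6), $\mu D_X\bullet D_S=\Delta X\bullet\Delta S=\Delta p\operatorname{Tr}\Delta S$. Hence

$$|\Delta p|\operatorname{Tr}\Delta S\ge\mu/20.$$

Over these $t-1$ steps, the numbers $|\Delta p|$ add up to at most $\bar p$. Step $t$ starts from a point with $L\le4n\mu$ and $p>\bar p$. So the positive numbers $\operatorname{Tr}\Delta S$ add up to at most $4n\mu/\bar p$. By the Cauchy–Schwarz inequality,

$$(t-1)^2\,\frac\mu{20}\le\Big(\sum|\Delta p|\Big)\Big(\sum\operatorname{Tr}\Delta S\Big)\le4n\mu.$$

Thus $t\le1+\sqrt{80n}\le N$. The proof for $q$ is the same, with $\operatorname{Tr}X$ in place of $\operatorname{Tr}S$. □

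Until the end of Section 4.2 we assume that

$$\kappa_j\ge2^d\quad\text{for all sufficiently large }j.\tag{4.3}$$

In round $j$ we have $\zeta2^{-j}\le q\le\zeta2^{1-j}$ and $p\le\zeta2^{-(\kappa_1+\dots+\kappa_{j-1})}$. Hence all iterates satisfy

$$p\le c\,q^{2^d}.\tag{4.4}$$

The next lemma shows that the trace test makes $\mu$ decrease geometrically, although the algorithm does not know $e$.

**Lemma 4.3.** *Let $v$ be finite and assume (4.3). Then every round ends. There is a constant $M_0\ge n\zeta^2$ such that, with $E_j:=M_0\,2^{-(j-1)/2^e}$, all iterates of round $j$ satisfy*

$$n\mu\le4E_j,\qquad\max\{X\bullet S,\ L,\ |C\bullet X-v|,\ |b^Ty-v|\}\le14E_j.$$

*Proof.* By (4.4), we can choose $M_0\ge n\zeta^2$ such that $c_0\omega\le E_j$ throughout round $j$, for every $j$. Theorem 3.2 and (4.2) then give

$$L\le3n\mu+2E_j.$$

A barrier block with factor $2$ starts only when $L>4n\mu$, and hence only when $n\mu<2E_j$. During such a block, $n\mu<4E_j$.

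Suppose that $n\mu\le4E_j$ at the start of round $j$, as is true for $j=1$. By the preceding paragraph, this inequality holds throughout the round. Steps 1 and 2 never decrease $\mu$, so they contain only finitely many barrier blocks. By Lemma 4.2, the round ends. After Step 3,

$$n\mu\le2E_j\le4E_{j+1}.$$

This completes the induction. Now (4.2) gives $X\bullet S\le6E_j$, and Theorem 3.2 gives the remaining bounds. □

### 4.2. Iteration bound

We can now state the main result.

**Theorem 4.4.** *Let $d$ be the singularity degree of* (P), *and let $\kappa_j\ge2^d$ for all sufficiently large $j$.*

*(i) Let $v$ be finite, with attainment degree $e$. There is a constant $M$, depending on the data, on $\zeta$ and on $(\kappa_j)$, such that for every $\varepsilon\in(0,1]$ all iterates from iteration*

$$\lceil10\sqrt n\,\rceil\,(\kappa_1+\dots+\kappa_J+6J),\qquad J:=\Big\lceil2^e\log_2\frac M\varepsilon\Big\rceil,$$

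*onward are $\varepsilon$-optimal. For $\kappa_j\equiv2^d$ this bound is*

$$O\Big(\sqrt n\;2^{d+e}\log\frac M\varepsilon\Big).$$

*(ii) Let $v$ be finite. If $v$ is attained, then the iterates $X$ are bounded and all their cluster points are optimal for* (P). *Otherwise $\operatorname{Tr}X\to\infty$.*

*(iii) If $v=\pm\infty$, then $\max\{X\bullet S,\ |C\bullet X|,\ |b^Ty|\}\to\infty$.*

*Proof.* (i) The residual norms are $p\|\mathcal AI\|$ and $q\sqrt n$, and $p,q\le\zeta2^{1-j}$ in round $j$. Put $M:=\max\{14M_0,\ \zeta\|\mathcal AI\|\}$. By Lemma 4.3, all iterates from the start of round $J+1$ onward are $\varepsilon$-optimal.

Let $K$ be the number of barrier blocks with factor $2$ in the first $J$ rounds. After these rounds, $\mu=\zeta^22^{K-J}\le4M_0$. Since $\zeta\ge1$,

$$K\le J+\log_2M\le2J.$$

So there are at most $3J$ barrier blocks. Within one halving, consecutive residual blocks are separated by a barrier block with factor $2$. The number of residual blocks is therefore at most

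$$(\kappa_1+\dots+\kappa_J+J)+K\le\kappa_1+\dots+\kappa_J+3J.$$

Every block has at most $N$ iterations, and the bound follows.

(ii) By (i), every cluster point of the iterates $X$ is optimal. If $v$ is not attained, there is no cluster point, so $\operatorname{Tr}X\to\infty$. If $v$ is attained, then $e=0$, and in round $j$

$$\operatorname{Tr}X\le\frac Lq\le\frac{14M_0\,2^{1-j}}{\zeta\,2^{-j}}=\frac{28M_0}\zeta.$$

(iii) Suppose that some round does not end. By Lemma 4.2 it contains infinitely many barrier blocks with factor $2$. Then $\mu\to\infty$, and $X\bullet S\to\infty$ by (4.2).

Otherwise $p,q\to0$. If $v=-\infty$, then (3.3) gives $\limsup b^Ty\le C\bullet\hat X$ for every feasible $\hat X$. Hence $b^Ty\to-\infty$.

If $v=+\infty$, then Lemma 2.4(iii) and (4.4) give

$$1\le c\,qT^{1-\gamma},\qquad T=\operatorname{Tr}X+p.$$

As $q\to0$, this forces $\gamma<1$ and $T\to\infty$. Therefore $qT\ge T^\gamma/c\to\infty$, and so $L\to\infty$. The claim follows from (3.2). □

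No knowledge of $d$ is needed to satisfy (4.3). The constant choice $\kappa_j\equiv2^{n-1}$ gives linear convergence on every problem with finite value. The choice $\kappa_j=\lceil\log_2(j+1)\rceil$ gives $O(\log\varepsilon^{-1}\log\log\varepsilon^{-1})$ iterations on each fixed problem with finite value.

In case (iii), a second run with $C=0$ distinguishes infeasibility from unboundedness in the limit. Writing (D) in the form (P) gives the dual value in the same way.

**Remark 4.5.** Suppose that (D) has a feasible point $(y^*,S^*)$ with $b^Ty^*=v$. Then (3.4) can be replaced by

$$C\bullet U-v=S^*\bullet U\ge-p\operatorname{Tr}S^*.$$

So Theorems 3.2 and 4.4 hold with $d$ replaced by $0$. Under the hypothesis of [13], the choice $\kappa_j\equiv1$ therefore needs $O(\sqrt n\log(M/\varepsilon))$ iterations, which is the order known for self-dual embeddings.

### 4.3. Lower bounds

Fix integers $d\ge1$ and $e\ge0$, and put $s:=d+1$ and $l:=d+e+1$. For a matrix $X\succeq0$ with rows and columns indexed by $0,\dots,l$, consider

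$$\begin{aligned}\inf\quad&X_{00}+X_{ll}\\ &X_{00}+X_{ds}=1,\qquad X_{11}=0,\qquad X_{i+1,i+1}-X_{is}=0\quad(1\le i\le d-1),\\ &X_{l-1,l}=1,\qquad X_{i+1,i+1}-X_{il}=0\quad(s\le i\le l-2).\end{aligned}\tag{4.5}$$

If $e=0$, the last line and the term $X_{ll}$ of the objective are omitted. For $d=1$ and $e=0$ this is essentially Ramana's example [15]. Similar chains of constraints appear in [11, 20].

For $k\ge1$, let $\mathrm P(d,e,k)$ be the direct sum of $k$ copies of (4.5). That is, each of the $k$ diagonal blocks of $X$ satisfies the constraints, and the objectives are added. Its order is $n=k(d+e+2)$.

**Lemma 4.6.** *The problem $\mathrm P(d,e,k)$ and its dual are feasible, and $v=k$. Its singularity degree is at most $d$, and its attainment degree is at most $e$.*

*Proof.* It suffices to treat one copy, since reducing matrices can be added over the copies. The dual is feasible because $C\succeq0$.

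The constraints $X_{11}=0$ and $X_{i+1,i+1}-X_{is}=0$ give a reducing sequence that removes the coordinates $1,\dots,d$ in turn. In particular, every feasible matrix has $X_{00}=1$. If $e=0$, the diagonal matrix with $X_{00}=X_{ss}=1$ and zeros elsewhere is optimal and satisfies (a).

Let $e\ge1$, and choose any $X_{ll}>0$. For $i=l-1,\dots,s$ in turn, take $X_{il}$ from the constraints and set $X_{ii}:=2eX_{il}^2/X_{ll}$. Set all other off-diagonal entries to zero. The Schur complement at position $l$ is $X_{ll}/2$, so this feasible matrix is positive definite on the coordinates $0,s,\dots,l$. Hence (a) holds and $v=1$.

Every $Z\in\mathcal W$ satisfies $Z_{ss}=0$ and $Z_{i+1,i+1}+2Z_{il}=0$ for $s\le i\le l-2$. These $e$ equations remove the coordinates $s,\dots,l-1$ in turn, and $Z=\tilde C$ then satisfies (a). □

**Lemma 4.7.** *For $\mathrm P(d,e,k)$ and all sufficiently small $\varepsilon$, every $\varepsilon$-optimal solution of (3.1) satisfies*

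$$p\le c\,\varepsilon\,q^{2^d-1},\qquad S_{11}\ge c^{-1}\varepsilon^{-2^e(2^d-1)}\ \text{ in each copy}.$$

*Proof.* Since $\|\mathcal AI\|\ge1$, we have $p,q\le\varepsilon$. By (3.2), $L\le c\varepsilon$.

We begin with the dual side. In one copy, let $u$ and $w$ be the multipliers of $X_{00}+X_{ds}=1$ and $X_{l-1,l}=1$, with $w:=0$ if $e=0$. Then

$$S_{ss}=q,\qquad S_{00}=1+q-u,\qquad S_{ds}=-u/2,\qquad S_{i+1,i+1}=q-2S_{is}\quad(1\le i<d).$$

If $e\ge1$, then also

$$S_{ll}=1+q,\qquad S_{l-1,l}=-w/2,\qquad S_{i+1,i+1}=q-2S_{il}\quad(s\le i\le l-2).$$

Starting from $S_{ss}=q$ and using $S_{il}^2\le S_{ii}S_{ll}$ repeatedly, we see that $w\to0$ uniformly as $\varepsilon\to0$. The sum of $u+w$ over all copies is $b^Ty\ge k-\varepsilon$, and $u\le1+q$ in each copy. Hence $u\ge\frac12$ in each copy when $\varepsilon$ is small.

The $2\times2$ minors that contain the index $s$ now give

$$S_{dd}\ge\frac1{16q},\qquad S_{ii}\ge\frac{(S_{i+1,i+1}-q)^2}{4q}\quad(1\le i<d).$$

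By induction,

$$S_{11}\ge c^{-1}q^{1-2^d}.\tag{4.6}$$

Since $pS_{11}\le L\le c\varepsilon$, the first claim follows. If $e=0$, the second follows from (4.6) and $q\le\varepsilon$.

Let $e\ge1$. We turn to the primal side and put $\tau:=\varepsilon/q$. We have $X_{ss}\le L/q\le c\tau$ and $X_{11}=p\le c\tau q^{2^d}$. Moreover,

$$X_{i+1,i+1}=p+X_{is}\le p+\sqrt{X_{ii}X_{ss}}\quad(1\le i<d).$$

By induction, $X_{ii}\le c\tau q^{2^{d+1-i}}$ for $1\le i\le d$. Thus $|X_{ds}|\le c\tau q=c\varepsilon$, and $X_{00}\ge1-c\varepsilon$ in each copy. Since $C\bullet X\le k+\varepsilon$, we get $X_{ll}\le c\varepsilon$.

The $2\times2$ minors that contain the index $l$ give

$$X_{l-1,l-1}\ge\frac1{X_{ll}},\qquad X_{ii}\ge\frac{(X_{i+1,i+1}-p)^2}{X_{ll}}\quad(s\le i\le l-2).$$

Hence $X_{ss}\ge c^{-1}\varepsilon^{1-2^e}$. Together with $qX_{ss}\le c\varepsilon$, this yields $q\le c\varepsilon^{2^e}$. Substituting in (4.6) proves the second claim. □

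**Theorem 4.8.** *Let $d\ge1$, $e\ge0$ and $k\ge1$, and consider $\mathrm P(d,e,k)$.*

*(i) If the algorithm is run with $\kappa_j\le2^d-1$ for all $j$, then there is an $\varepsilon>0$ for which no iterate is $\varepsilon$-optimal.*

*Now consider any method that starts from a fixed point and whose iterates satisfy (3.1) with $S\succ0$, for arbitrary values $p,q>0$. Suppose that its $t$-th iterate is $\varepsilon$-optimal. Then the following hold as $\varepsilon\to0$.*

*(ii) If every step satisfies $\|S^{-1/2}\Delta S\,S^{-1/2}\|_F\le\beta$, then*

$$t\ge\frac1\beta\sqrt{\frac n{d+e+2}}\;2^{d+e-1}\ln\frac1\varepsilon-O(1).$$

*(iii) If every step satisfies $S+\Delta S\preceq BS$ for a constant $B>1$, then*

$$t\ge2^{d+e-1}\log_B\frac1\varepsilon-O(1).$$

*Proof.* (i) In round $j$ we have $p\ge\zeta2^{-(2^d-1)j}$ and $q\le\zeta2^{1-j}$. So $p\ge c^{-1}q^{2^d-1}$ at every iterate. For small $\varepsilon$, this is incompatible with Lemma 4.7.

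For the other two parts, let $\Psi$ be the sum of $\ln S_{11}$ over the $k$ copies. Since $2^d-1\ge2^{d-1}$, Lemma 4.7 shows that $\Psi$ must increase by at least

$$k\,2^{d+e-1}\ln(1/\varepsilon)-O(1).$$

(ii) By (3.1), $S$ and $\Delta S$ are block diagonal. Let $\beta_1,\dots,\beta_k$ be the Frobenius norms of the blocks of $S^{-1/2}\Delta S\,S^{-1/2}$. One step increases $\Psi$ by at most

$$\sum_i\ln(1+\beta_i)\le\sum_i\beta_i\le\beta\sqrt k.$$

(iii) One step increases $\Psi$ by at most $k\ln B$. □

Bounding the number of short steps by a distance in the barrier metric, as in (ii), is an idea of Nesterov and Todd [10]. Our algorithm satisfies the hypothesis of (ii) with $\beta=\frac12$, because

$$\|S^{-1/2}\Delta S\,S^{-1/2}\|_F=\|V^{-1/2}D_SV^{-1/2}\|_F\le\tfrac54\cdot\tfrac12\big(\tfrac15+\tfrac12\big)<\tfrac12.$$

Part (iii) covers long NT steps as well. Suppose that $D_X+D_S\preceq\beta V$ with $\beta\ge0$, and that a common step length $\alpha\in(0,1]$ keeps $X$ positive semidefinite. Then

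$$V+\alpha D_S=2V+\alpha(D_X+D_S)-(V+\alpha D_X)\preceq(2+\beta)V.$$

This applies to the direction of any fixed kernel function, in any neighborhood where $\lambda_{\min}(V)$ is bounded away from zero.

## 5. Concluding remarks

A full NT-step IIPM does not need an optimal pair with zero duality gap, provided that its primal residual, dual residual and barrier parameter are updated separately. A rate ratio of $2^d$ between the two residuals gives linear convergence to any finite optimal value, and no smaller integer ratio does so in general. For $d\ge1$ and $\varepsilon\to0$, the resulting bound is optimal up to a factor $O(\sqrt{d+e+2})$ among short-step methods based on (3.1).

Two limitations remain. The bound is exponential in $d+e$ and contains the instance constant $M$, so it is not a polynomial-time result for general SDO. Also, $M$ is not computed, so the theorem gives a rate of convergence and no stopping test for the objective error. It would be useful to estimate $d$ and $M$ from the iterates, for example from the eigenvalue decay studied in [19].

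## References

[1] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83** (1981) 495–530.

[2] Y.-L. Cheung and H. Wolkowicz, Sensitivity analysis of semidefinite programs without strong duality. Technical report, University of Waterloo (2014).

[3] E. de Klerk, C. Roos and T. Terlaky, Infeasible-start semidefinite programming algorithms via self-dual embeddings. *Fields Inst. Commun.* **18** (1998) 215–236.

[4] M. Karimi and L. Tunçel, Status determination by interior-point methods for convex optimization problems in domain-driven form. arXiv:1901.07084.

[5] M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* **167** (2018) 435–480.

[6] B.F. Lourenço, M. Muramatsu and T. Tsuchiya, Solving SDP completely with an interior point oracle. *Optim. Methods Softw.* **36** (2021) 425–471.

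[7] Z.-Q. Luo, J.F. Sturm and S. Zhang, Conic convex programming and self-dual embedding. *Optim. Methods Softw.* **14** (2000) 169–218.

[8] H. Mansouri and C. Roos, A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. *Numer. Algorithms* **52** (2009) 225–255.

[9] Y. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* **22** (1997) 1–42.

[10] Y. Nesterov and M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* **2** (2002) 333–361.

[11] G. Pataki, On positive duality gaps in semidefinite programming. arXiv:1812.11796.

[12] F. Permenter, H.A. Friberg and E.D. Andersen, Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM J. Optim.* **27** (2017) 1257–1282.

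[13] M. Pirhaji, H. Mansouri and M. Zangiabadi, A full NT-step infeasible interior-point algorithm for semidefinite optimization. *RAIRO-Oper. Res.* **51** (2017) 533–545.

[14] F.A. Potra and R. Sheng, A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. *SIAM J. Optim.* **8** (1998) 1007–1028.

[15] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* **77** (1997) 129–162.

[16] R.T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).

[17] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.* **16** (2006) 1110–1136.

[18] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM J. Optim.* **25** (2015) 102–114.

[19] S. Sremac, H.J. Woerdeman and H. Wolkowicz, Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357.

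[20] J.F. Sturm, Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10** (2000) 1228–1248.

[21] T. Tsuchiya, B.F. Lourenço, M. Muramatsu and T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696.

[22] T. Tsuchiya, B.F. Lourenço, M. Muramatsu and T. Okuno, Closing duality gaps of SDPs through perturbation. arXiv:2304.04433.

[23] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM J. Optim.* **8** (1998) 365–386.
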